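# Lifshitz tails of random networks with dead ends: What are the true pre-exponential factors?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Laplacian of an infinite uncorrelated random network that has dead ends (vertices of degree one) and finite mean degree. Above the percolation threshold, we prove that the fraction of eigenvalues in $(0,\lambda]$ is $\lambda^{1/2}e^{-a/\sqrt\lambda}$ up to constant factors, with an explicit $a$. The random walk autocorrelator then approaches its limit as $t^{-1/6}\exp[-3(a/2)^{2/3}t^{1/3}]$, again up to constant factors. The exponentials are those predicted by Samukhin, Dorogovtsev and Mendes, but our lower bounds exclude their powers, $\lambda^{3/5}$ and $t^{-7/30}$. Finite components contribute $\lambda e^{-2a/\sqrt\lambda}$. Under an analyticity condition on the degree distribution, this is the whole answer below the threshold. The results cover Erdős–Rényi graphs of every fixed mean degree other than one.

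## I. Introduction

Diffusion on a sparse random network is governed at long times by rare traps. These produce a Lifshitz tail at the lower edge of the Laplacian spectrum. Bray and Rodgers [2] studied this tail for Erdős–Rényi graphs by the replica method. Samukhin, Dorogovtsev and Mendes [1] treated general degree distributions through an asymptotic analysis of integral equations. For networks with dead ends and a giant component, they predicted the spectral density $\lambda^{-9/10}e^{-a/\sqrt\lambda}$. After integration, this gives the prefactor $\lambda^{3/5}$.

Rigorous results are much coarser. Khorunzhiy, Kirsch and Müller [3] established the exponent $1/2$ in $e^{-c/\sqrt\lambda}$ for subcritical Erdős–Rényi graphs. Following Piau [4] and Müller and Stern [5], Heydenreich, Müller and Terveer [6] established the exponent $1/3$ for return probabilities on supercritical Galton–Watson trees. They deduced the exponent $1/2$ for supercritical Erdős–Rényi graphs. Their upper and lower bounds have different constants in the exponent, and matching these for the return probability is posed as a problem in [6, Remark 1.2(v)].

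Here we obtain upper and lower bounds whose *ratio* is bounded. Table I compares them with Ref. [1].

**Table I.** Orders of magnitude for networks with dead ends, finite mean degree and a giant component.

| Quantity | Ref. [1] | This work |
|---|---|---|
| Fraction of eigenvalues in $(0,\lambda]$ | $\lambda^{3/5}e^{-a/\sqrt\lambda}$ | $\lambda^{1/2}e^{-a/\sqrt\lambda}$ |
| Autocorrelator minus its limit | $t^{-7/30}e^{-3(a/2)^{2/3}t^{1/3}}$ | $t^{-1/6}e^{-3(a/2)^{2/3}t^{1/3}}$ |
| Part of the first row due to finite components | not given | $\lambda e^{-2a/\sqrt\lambda}$ |

Where do these powers come from? Informally, a trap is a dangling chain of length of order $\lambda^{-1/2}$. Its side branches grow towards the free end, where the chain dissolves into a critical tree of about $\lambda^{-2/5}$ vertices. Each free end costs a factor $\lambda^{1/2}$. A trap in the giant component has one free end, while a slow mode of a finite component needs two.

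We use elimination on trees and node counting [7, 8], together with the spine and backbone decompositions of branching processes [9]. The action that determines $a$ comes from Ref. [1]. The main new step is a pair of test functions that control the chain, with bounded total error, all the way down to the critical tree.

Section II states the theorem, and Sec. III gives the probability of a trap. Sections IV and V treat the finite and giant components. Section VI discusses the results. The technical estimates are proved in the Appendices.

## II. Formulation of the problem

Let $\Pi$ be a degree distribution with mean $\bar q<\infty$ and $\Pi(1)>0$. Put
$$\Pi_1(b)=(b+1)\Pi(b+1)/\bar q,\qquad f(z)=\sum_b\Pi_1(b)z^b .$$
The local limit of the configuration model is the random tree $\mathbb T$ whose root $o$ has degree law $\Pi$ and whose other vertices have offspring law $\Pi_1$. Its Laplacian $\hat L$ is essentially self-adjoint on finitely supported vectors, with quadratic form $\mathcal D(\psi)=\sum_{uv}(\psi_u-\psi_v)^2$. In the infinite-size limit (see [6, 11]), the integrated density of nonzero eigenvalues and the autocorrelator are given by
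$$\mathcal N(\lambda)=E\langle\delta_o,1_{(0,\lambda]}(\hat L)\delta_o\rangle,\qquad \bar p_0(t)-\bar p_0(\infty)=\int e^{-\lambda t}\,d\mathcal N(\lambda).\tag{1}$$
We write $\mathcal N=\mathcal N_\infty+\mathcal N_{\rm fin}$ according to whether $\mathbb T$ is infinite or finite.

We consider two cases.

- **(G)** $1<f'(1)\le\infty$. There is a giant component, and no further condition is imposed.
- **(F)** $f'(1)<1$, and $zf'(z)=f(z)$ has a positive root strictly inside the disc of convergence of $f$.

Let $t_c$ be the smallest positive root of $f(z)=z$, and put $p=f'(t_c)\in(0,1)$. Let $t_s>t_c$ be the root of $zf'(z)=f(z)$. In case (G) this root exists and is below $1$, since $zf'-f$ is increasing and changes sign on $(t_c,1)$. Fix $t_1>t_s$ inside the disc of convergence, with $t_1<1$ in case (G). The constant of [1, Sec. V C] is
$$a=\int_{t_c}^{t_s}\left(\frac1z-\frac{f'(z)}{f(z)}\right)\sqrt{\frac{\ln f'(z)}{\ln[f(z)/z]}-1}\;dz.\tag{2}$$

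The symbol $\asymp$ means that the ratio stays between two positive constants depending only on $\Pi$, as $\lambda\to0$ or as time tends to infinity.

**Theorem.** *Assume $\bar q<\infty$ and $\Pi(1)>0$.*

*(i) In case (G),*
$$\mathcal N(\lambda)\asymp\lambda^{1/2}e^{-a/\sqrt\lambda},\qquad \bar p_0(t)-\bar p_0(\infty)\asymp t^{-1/6}e^{-3(a/2)^{2/3}t^{1/3}}.$$

*(ii) In cases (G) and (F),*
$$\mathcal N_{\rm fin}(\lambda)\asymp\lambda\,e^{-2a/\sqrt\lambda},\qquad \int e^{-\lambda t}\,d\mathcal N_{\rm fin}\asymp t^{-1/2}e^{-3a^{2/3}t^{1/3}}.$$

*(iii) In case (G), the discrete-time simple random walk $(X_n)$ on $\mathbb T$ satisfies*
$$E\big[P_o(X_{2n}=o)\,\big|\,|\mathbb T|=\infty\big]\asymp n^{-1/6}e^{-3(a/2)^{2/3}n^{1/3}}.$$

For Erdős–Rényi graphs, $\mathbb T$ is the Poisson Galton–Watson tree and $t_s=1/\bar q$. Thus (G) or (F) holds whenever $\bar q\ne1$.

We count eigenvalues using unimodularity [10, 11]. This property persists when the edges at each vertex are put in an independent uniformly random order. We need two standard consequences.

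First, call each of the two rooted trees obtained by deleting an edge a *branch*. Summing over the edges at $o$ and averaging amounts to taking the two branches to be independent Galton–Watson trees with offspring law $\Pi_1$, and multiplying by $\bar q$.

Second, for a closed subspace $V\subset\ell^2(\mathbb T)$, chosen measurably without reference to the root, let $\dim V=E\langle\delta_o,P_V\delta_o\rangle$. Then
$$V\cap V'^{\perp}=\{0\}\ \text{a.s.}\quad\Longrightarrow\quad\dim V\le\dim V'.\tag{3}$$

## III. Main equations

Let $\mathsf P$ and $\mathsf E$ denote the Galton–Watson law restricted to finite branches. Its total mass is $t_c$. Let $M$ be the number of vertices of the branch.

We eliminate vertices from the form $\mathcal D(\psi)-\lambda\|\psi\|^2$ by means of
$$\min_{\psi_v}\big[(\psi_u-\psi_v)^2+g\psi_v^2\big]=\frac g{1+g}\,\psi_u^2,\qquad g>-1.\tag{4}$$
Starting from the leaves of a finite branch, this gives
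$$W_v=1+\sum_{c\text{ child of }v}Y_c,\qquad Y_v=\frac{W_v}{1-\lambda W_v},\tag{5}$$
where we set $Y_v=\infty$ if $\lambda W_v\ge1$. This is the recursion of [1, Appendix C], continued to negative values of the Laplace variable. We write $W,Y$ for the values at the root of the branch.

Call the branch a *trap* if $Y=\infty$. The pivots of the elimination are $1-\lambda W_v$. Hence a branch is a trap exactly when it supports a nonzero $\psi$ with $\mathcal D(\psi)\le\lambda\|\psi\|^2$, the attaching edge being included in $\mathcal D$. Any other finite branch, attached at $u$, contributes at least $-\lambda Y\psi_u^2$ to the form.

A trap is *minimal* if none of its proper sub-branches is a trap. Let $P_{\rm trap}$ and $P_{\min}$ be the $\mathsf P$-masses of traps and minimal traps. A union bound over the children of the root gives
$$P_{\min}\le P_{\rm trap}\le P_{\min}+pP_{\rm trap}.\tag{6}$$

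Put $\theta_*=\ln[t_s/f(t_s)]$. For $\theta\le\theta_*$, the function $u(\theta)=\mathsf Ee^{\theta M}$ solves $u=e^\theta f(u)$, with $u(0)=t_c$ and $u(\theta_*)=t_s$. The size of one chain vertex together with its side branches has the transform
$$m(\theta)=e^\theta f'(u(\theta)).$$
This function is log-convex and increases from $m(0)=p$ to $m(\theta_*)=1$. For $s\ge0$, define
$$m(\theta(s))\,e^{s^2\theta(s)}=1,\qquad S(s)=\int_0^s\theta(r)\,dr,\qquad \sigma(s)=\frac s{\sqrt{1+s^2}}.\tag{7}$$
The function $\theta(s)$ decreases from $\theta_*$ to $0$, so the action $S$ is concave and subadditive. Substituting $z=u(\theta)$ in $S(\infty)=\int_0^{\theta_*}s\,d\theta$ gives $S(\infty)=a$.

**Proposition 1.** *In cases (G) and (F), for small $\epsilon=\sqrt\lambda$,*
$$P_{\min}\asymp P_{\rm trap}\asymp\epsilon e^{-a/\epsilon},\tag{8}$$
$$\mathsf P(\epsilon Y\ge s)\le C\epsilon\,\sigma(s)^{-1}e^{-S(s)/\epsilon}\qquad(s>0),\tag{9}$$
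$$\mathsf E\big[e^{Y\theta(\epsilon Y)};\,Y<\infty\big]\le t_1.\tag{10}$$

The proof is in Appendices B and C.

## IV. Contribution of finite components

In a finite tree, let $E_*$ be the set of edges both of whose branches are traps. These edges play the role of Fiedler's characteristic edge [14]. A branch that contains a trap is itself a trap, so $E_*$ is connected.

If $E_*$ is nonempty, deleting its $|E_*|+1$ vertices leaves only branches that are not traps. If $E_*$ is empty, orient each edge away from a branch that is not a trap and delete a sink, with the same result. By interlacing, the tree has at most $|E_*|+1$ eigenvalues in $[0,\lambda]$. One of them is zero, so
$$\mathcal N_{\rm fin}(\lambda)\le\tfrac12\bar q\,P_{\rm trap}^2 .$$

For the lower bound, fix $q\ge2$ with $\Pi(q)>0$. Consider a vertex whose branches are two minimal traps and $q-2$ single leaves. Its component has an eigenvalue in $(0,\lambda]$. The component contains no second vertex of this kind, because one of that vertex's traps would point away from the first vertex, contradicting minimality. Therefore
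$$\mathcal N_{\rm fin}(\lambda)\ge\Pi(q)f(0)^{q-2}P_{\min}^2 .$$
Together with (8), this proves the first statement of part (ii).

## V. Spectrum and autocorrelator of the giant component

In Secs. V A and V B we assume (G) and put $\epsilon=\sqrt\lambda$.

### A. Lower bound

Distinct minimal traps in an infinite tree are disjoint and nonadjacent. Their ground states therefore span a subspace on which $\mathcal D(\psi)\le\lambda\|\psi\|^2$. Its dimension is the density of these traps, $\bar q(1-t_c)P_{\min}$. An infinite tree has no zero eigenvalue, so (3) and (8) give
$$\mathcal N_\infty(\lambda)\ge c\,\epsilon e^{-a/\epsilon}.$$

### B. Upper bound

We construct a vertex set of density $O(\epsilon e^{-a/\epsilon})$ whose removal pushes the spectrum up to $\lambda$.

The *core* consists of the vertices with at least two infinite branches and the edges between them. Almost surely, every other vertex of an infinite $\mathbb T$ lies in a finite branch attached to the core.

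We first split the hubs. At each core vertex, cut the randomly ordered list of its edges after every third core edge, as long as at least three core edges remain. Call each block a *node*. The nodes and core edges form a forest with degrees between $2$ and $5$. Give node $v$ the *load*
$$x_v=\epsilon\Big(1+\sum_iY_i\Big),$$
where the sum runs over the finite branches in its block.

Let $\psi$ be finitely supported, and give each node the value of $\psi$ at its vertex. Suppose that $\psi$ vanishes at all roots of traps and at all nodes of infinite load. Eliminating the finite branches gives
$$\mathcal D(\psi)-\lambda\|\psi\|^2\ge\sum_{\text{core edges }uv}(\psi_u-\psi_v)^2-\epsilon\sum_{\text{nodes }v}x_v\psi_v^2,\tag{11}$$
with $\infty\cdot0=0$. Counting the unit mass of a split vertex several times only lowers the right side.

A *fork* is a node of degree at least three. An *arm* is a directed path from one fork to the next. By the branching property, an arm has $n$ interior nodes with probability $(1-p)p^n$, and their loads are independent and identically distributed. Its terminal fork has $k\in\{2,3,4\}$ onward arms. These are independent copies of the arm, and they are independent of $k$ and of the load of the fork.

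Put $\Psi(r)=r/(1+\epsilon r)$ for $r>-1/\epsilon$, with $\Psi(+\infty)=1/\epsilon$, and put $\Psi(r)=-\infty$ for $r\le-1/\epsilon$. To each edge $e$ entering a fork $v$ we assign a number $r_e\ge0$ satisfying
$$r_e=\Big(\sum_{i=1}^k\alpha_i-x_v\Big)^+.\tag{12}$$
Here $\alpha_i$ is computed along the $i$th onward arm. Start with $\Psi(r_{e'})$, where $e'$ is the last edge of the arm. Then apply $r\mapsto\Psi(r-x)$ at each interior node of load $x$, moving towards $v$.

The recursion is monotone and continuous. We take the solution obtained as the decreasing limit of the iterates started from $r\equiv+\infty$. Call $e$ *bad* if $\sum_i\alpha_i<x_v$.

**Proposition 2.** *Let $n_i$ be the numbers of interior nodes of the onward arms of a fork entered along $e$. Then*
$$E\Big[1+\sum_in_i\,;\ e\text{ bad}\Big]\le C\epsilon e^{-a/\epsilon}.$$

The proof is in Appendix D. Let $\mathcal B$ contain all roots of traps and, for each bad edge, its fork and the interior nodes of its onward arms. Every node of infinite load then lies in $\mathcal B$. By mass transport, (8) and Proposition 2,
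$$P(o\in\mathcal B)\le C\epsilon e^{-a/\epsilon}.$$

We claim that the right side of (11) is nonnegative if $\psi$ vanishes on $\mathcal B$. Root each tree of the forest at a fork outside the support of $\psi$. Let $e$ point away from this root and enter a fork $v$. By induction towards the root, the terms belonging to $v$ and its descendants sum to at least $\epsilon r_e\psi_v^2$:

- Beyond the support of $\psi$, both sides vanish.
- If $e$ is not bad, all $\alpha_i$ are finite, and we apply (4) along the arms.
- If $e$ is bad, $\psi$ vanishes at $v$ and inside its arms. The remaining terms are nonnegative by induction.

Finally, consider an arm leaving the root. If its $\alpha$ is finite, (4) shows that its contribution is nonnegative. Otherwise any other edge entering the root is bad, so $\psi$ vanishes inside the arm and the same conclusion holds. This proves the claim.

Thus $\mathcal D(\psi)\ge\lambda\|\psi\|^2$ for finitely supported $\psi$ vanishing on $\mathcal B$. The inequality extends to all $\psi\in\ell^2$ vanishing on $\mathcal B$. Indeed, the truncations $\operatorname{sgn}(\psi)(|\psi|-\eta)^+$ are finitely supported, have no larger energy, and converge to $\psi$ as $\eta\to0$.

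Now apply (3) to the spectral subspace of $[0,\lambda)$ and to $\ell^2(\mathcal B)$. The resulting bound is continuous in $\lambda$, so
$$\mathcal N_\infty(\lambda)\le C\epsilon e^{-a/\epsilon}.$$
Since $\mathcal N_{\rm fin}$ is negligible in comparison, the first statement of part (i) follows.

### C. Autocorrelator

Suppose that $\mathcal N(\lambda)\asymp\lambda^\alpha e^{-A/\sqrt\lambda}$. The integral $t\int e^{-\lambda t}\mathcal N(\lambda)\,d\lambda$ is concentrated in a window of width of order $t^{-5/6}$ around $\lambda=(A/2t)^{2/3}$. Laplace's method gives
$$\int e^{-\lambda t}\,d\mathcal N\asymp t^{1/6-2\alpha/3}e^{-3(A/2)^{2/3}t^{1/3}}.\tag{13}$$
Taking $(\alpha,A)=(1/2,a)$ and $(1,2a)$ completes parts (i) and (ii). Part (iii) is derived in Appendix A.

### D. Minimum degree two

An elementary bound shows that the prefactor predicted for minimum degree two is also too small. Let $\Pi(1)=0$ and $p=\Pi_1(1)\in(0,1)$. Maximal chains of exactly $n$ vertices of degree two have density $\frac12\bar q(1-p)^2p^n$. Each supports a vector with Rayleigh quotient at most $\pi^2/(n+1)^2$.

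Taking $n=\lceil\pi/\sqrt\lambda\rceil$ and arguing as in Sec. V A gives $\mathcal N(\lambda)\ge ce^{-A/\sqrt\lambda}$. Here $A=\pi\ln(1/p)$ is the constant of [1, Sec. V B]. By the computation in (13), the prefactor of the autocorrelator is at least $ct^{1/6}$, whereas Ref. [1] gives $t^{1/18}$.

## VI. Summary and discussion

Under (G) or (F), we have found the Lifshitz tail of a network with dead ends up to constant factors. In case (G), the power in front of the exponential is the same for every degree distribution of finite mean, including scale-free ones with infinite variance.

The power has a heuristic cross-check, which the proofs do not use. For a branch of size $n$, Eq. (5) gives $Y-n\approx\lambda\sum_vM_v^2$, where $M_v$ is the size of the sub-branch at $v$. This sum occurs in the study of the Wiener index. After division by $n^{5/2}$ and normalization, it converges to a variable whose moment generating function grows as $Cxe^{x^2/10}$ [13]. With $x\propto\lambda n^{5/2}$, the factor $x$ turns the usual weight $n^{-3/2}$ into $\lambda n$. At $n\sim\lambda^{-1/2}$, this is $\lambda^{1/2}$.

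The discrepancy with Ref. [1] is a factor $\lambda^{1/10}$. It equals the fraction $\lambda^{-2/5}/\lambda^{-1/2}$ of a trap occupied by its tip. This suggests that the evaluation near the singular point in Ref. [1] captures only walks that start in the tip.

We have not proved that the ratios in the Theorem converge. We also do not treat the critical case $f'(1)=1$ or the off-diagonal propagator.

## Appendix A: The normalized Laplacian and the discrete-time walk

Orient an infinite tree towards one of its ends, and let $v^+$ be the parent of $v$. Then
$$\|\psi\|_q^2:=\sum_vq_v\psi_v^2=\sum_v(\psi_v^2+\psi_{v^+}^2).$$
The triangle inequality gives $\big|\|\psi\|_q-\sqrt2\|\psi\|\big|\le\mathcal D(\psi)^{1/2}$. Hence the Rayleigh quotients $\lambda(\psi)=\mathcal D/\|\psi\|^2$ and $\mu(\psi)=\mathcal D/\|\psi\|_q^2$ satisfy
$$\big|\mu(\psi)^{-1/2}-\sqrt2\,\lambda(\psi)^{-1/2}\big|\le1.$$

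The trial vectors of Sec. V A and the set $\mathcal B$ of Sec. V B therefore serve for the normalized Laplacian as well, after a bounded shift of $\lambda^{-1/2}$. Such a shift changes the bounds by constant factors. So the integrated density of the normalized Laplacian on infinite trees obeys
$$\tilde{\mathcal N}_\infty(\mu)\asymp\mu^{1/2}e^{-a/\sqrt{2\mu}}.$$
The mean return probability is proportional to $\int(1-\mu)^{2n}d\tilde{\mathcal N}_\infty$, and this measure is symmetric about $\mu=1$. In the window $\mu\asymp n^{-2/3}$ we have $(1-\mu)^{2n}\sim e^{-2n\mu}$. The computation in (13) now gives part (iii).

## Appendix B: Properties of the action

Put $s=\tan\phi$, so that $\sigma=\sin\phi$, and let $J=s^2\theta(s)=-\ln m(\theta(s))$. In terms of $z=u(\theta)\in[t_c,t_s]$,
$$\theta=\ln\frac z{f(z)},\qquad m=\frac{zf'(z)}{f(z)},\qquad\frac{d\theta}{dz}=\frac{1-m}z,\qquad\frac{dm}{dz}>0.$$
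Equation (7) reads $\cos^2\!\phi\,\ln m+\theta\sin^2\!\phi=0$. The $z$-derivative of the left side is positive on the solution curve. Hence $z$, $\theta$ and $J$ are analytic functions of $\sigma^2\in[0,1]$, and $1-m\asymp t_s-z\asymp\sigma^2$. It follows that, for some $k_0>0$,
$$\theta(s)=\theta_*-k_0s^4+O(s^6),\qquad|\theta'|\le C\sigma^3,\qquad|\theta''|\le C\sigma^2.\tag{B1}$$

The product $\sigma^2m'(\theta(s))=\sigma^2z(dm/dz)/(1-m)$ is a positive analytic function of $\sigma^2$. Differentiating it with respect to $s$ gives
$$m'\asymp\sigma^{-2},\qquad\tfrac12\theta'm''+\frac{\sigma'}\sigma m'=O(1/\sigma).\tag{B2}$$
Each term in the last sum is of order $\sigma^{-3}$ for small $s$. Their cancellation determines the prefactor.

We have $dS/d\phi=\theta+J>0$, and this formula extends $S$ smoothly beyond $\phi=\pi/2$. Since $(\theta+J)\sigma^2=J$, changing $\cot\phi$ by $\mp\epsilon$ gives
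$$\Delta\phi=\pm\epsilon\sigma^2(1+O(\epsilon)),\qquad\Delta S/\epsilon=\pm J+O(\epsilon).\tag{B3}$$

Finally, there are $\gamma>1$ and $c>0$ such that
$$S(s)\ge S(\gamma s)/\gamma\ge s\theta(s)+c\,\sigma(s)^5\qquad(s>0).\tag{B4}$$
The first inequality is concavity. For small $s$, the second follows from
$$S(\gamma s)/\gamma-s\theta(s)=k_0s^5\big(1-\gamma^4/5+O(s^2)\big),$$
uniformly for $\gamma$ near $1$. For the remaining $s$, note that $S(s)-s\theta(s)$ is positive and increasing, while $S(\gamma s)/\gamma\ge S(s)-a(1-1/\gamma)$.

## Appendix C: Asymptotic solution of the recursion

We prove Proposition 1. Put $\ell=\lambda^{-2/5}$. Throughout, $\lambda$ is taken small after all constants have been chosen.

### 1. Small branches

The measure $t_s^{-1}e^{\theta_*M}\mathsf P$ is the law of a critical Galton–Watson tree with generating function $f(t_sz)/f(t_s)$. Its offspring variance is finite and positive. Let $d$ be the number of generations. We use two known facts [12, Eq. (2.4) and Theorem 1.2]:
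$$\mathsf E[e^{\theta_*M};M=n]\sim cn^{-3/2},\qquad\mathsf P(d\ge j\mid M=n)\le Ce^{-cj^2/n}.\tag{C1}$$
Here $n$ runs through the possible sizes, which eventually form an arithmetic progression.

If $Y<\infty$, summing $Y_v-W_v=\lambda W_vY_v$ over the branch gives
$$0\le Y-M\le\lambda\sum_vY_v^2\le\lambda Y^2d,\tag{C2}$$
because the $Y_v$ in any one generation sum to at most $Y$. Since $d\le M$, continuity in $\lambda$ shows that $Y<2M$ whenever $\lambda M^2<1/4$. With (C1), this yields
$$\mathsf E[e^{\theta_*Y}-e^{\theta_*M};M=n]\le C\lambda n\qquad(n\le\ell).\tag{C3}$$

Next suppose that $n-1<Y\le n$, where $\lambda n^2\le1$, and write $M=n-j$. Then (C2) gives $M\ge n/3$ and $d>(j-1)/(\lambda n^2)$. Summing over $j$ with (C1), we obtain
$$\mathsf E[e^{\theta_*Y};\,n-1<Y\le n]\le Cn^{-3/2}e^{C\lambda^2n^5}.\tag{C4}$$
For each fixed $K$, Eqs. (C3) and (C4) imply
$$\mathsf E[e^{\theta_*Y};Y\le K\ell]\le t_s+C_K\ell^{-1/2},\qquad\mathsf E[Ye^{\theta_*Y};Y\le K\ell]\le C_K\ell^{1/2}.\tag{C5}$$

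### 2. An estimate that improves itself

For $\beta\ge1$, put
$$\epsilon=\beta\sqrt\lambda,\qquad S_\beta(y)=S(\epsilon y)/\epsilon,\qquad w(y)=\min(y,\lambda^{-1/2})/\ell.$$
Consider the statement
$$\mathsf E\big[w(Y)^{-7}e^{S_\beta(Y)};\ \ell<Y<\infty\big]\le C_\beta\,\ell^{-1/2}.\tag{$H_\beta$}$$

It holds for large $\beta$. Indeed, (B1) gives $S(s)\le\theta_*s-cs\min(s^4,1)$. Choose $c_2$ small and then $\beta$ large. For $Y\le c_2\lambda^{-1/2}$, this gain cancels the exponential in (C4). Larger $Y$ require $M\ge c_2\lambda^{-1/2}/2$. That event has mass at most $t_se^{-\theta_*c_2\lambda^{-1/2}/2}$, whereas $S_\beta\le a/(\beta\sqrt\lambda)$.

We now assume $(H_{\gamma\beta})$, with $\gamma$ from (B4), and prove $(H_\beta)$. Finitely many such steps reach $\beta=1$.

Let $y_0=K\ell$, with $K$ large. For a finite $y\ge y_0$, write
$$s=\epsilon y,\qquad\theta=\theta(s),\qquad\sigma=\sigma(s),\qquad\delta=\epsilon\sigma^{-5},\qquad\omega=\delta(\sigma+\delta).$$
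Then $\delta\le CK^{-5}$. In the next two subsections, the constants in error terms do not depend on $y$, on $K$, or on the constant $B$ introduced below.

### 3. Side branches

Concavity and (B4) give, with $\kappa=c_1\sigma^4$ and a small $c_1>0$,
$$S_{\gamma\beta}(Y)\ge\begin{cases}(\theta+3\kappa)Y,&Y\le\min(y,1/\epsilon),\\ \theta Y+c/\epsilon,&1/\epsilon\le Y\le y.\end{cases}\tag{C6}$$
In particular $\theta+3\kappa\le\theta_*$. Also $\kappa\ell\ge1$ for large $K$. We claim that, for complex $\zeta$ with $|\zeta-\theta|\le\kappa$,
$$\mathsf E[e^{\zeta Y};Y\le\min(y,1/\epsilon)]=u(\zeta)+O(\delta^2\sigma^2).\tag{C7}$$

Branches with $M\le\ell$ satisfy the cutoff. By (C3), they contribute an error of at most $C\lambda\sum_nne^{-2\kappa n}\le C\lambda\kappa^{-2}$.

For $M>\ell$, we bound the two transforms separately. We use (C1) for $u(\zeta)$, and (C6) with $(H_{\gamma\beta})$ for the left side. Each part is at most $C\ell^{-1/2}e^{-\kappa\ell}\le C\lambda\kappa^{-2}$. Since $\lambda\kappa^{-2}\asymp\delta^2\sigma^2$, this proves (C7).

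The same proof works with $Y<y$ in place of $Y\le y$. The second line of (C6) and $(H_{\gamma\beta})$ also give
$$\mathsf E[e^{\theta Y};1/\epsilon<Y\le y]=O(\epsilon^2).\tag{C8}$$

Now let $\mu_y$ be the measure of $X=1+\sum_{i\ne j}Y_i$ at a vertex whose first child of maximal value is child $j$, with value $y$. Explicitly, we sum over $b$ and $j\le b$ with weight $\Pi_1(b)$. We integrate the other children against $\mathsf P$, subject to $Y_i<y$ for $i<j$ and $Y_i\le y$ for $i>j$. The mass of $\mu_y$ is at most $p$. Write $\mu_y=\mu'+\mu''$, where $\mu'$ is the part on which all $Y_i\le1/\epsilon$, $i\neq j$.

The series $\sum_b\Pi_1(b)\sum_jU^{j-1}V^{b-j}$ is Lipschitz for $|U|,|V|\le t_1$ and equals $f'(U)$ when $U=V$. Hence (C7) and (C8) give
$$\int e^{\zeta X}d\mu'=m(\zeta)+O(\delta^2\sigma^2),\qquad\int e^{\theta X}d\mu''=O(\epsilon^2).\tag{C9}$$

Put $Z=\kappa X$ and $\langle F\rangle=m(\theta)^{-1}\int Fe^{\theta X}d\mu'$. Cauchy's estimates yield
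$$\langle Z^k\rangle=\kappa^k\,\frac{m^{(k)}(\theta)}{m(\theta)}+O(\delta^2\sigma^2),\qquad k=0,1,2.\tag{C10}$$
Since $m(\theta+\kappa)\le1$ and $1-m(\theta)\le C\sigma^2$, we also have $\langle e^Z-1\rangle\le C\sigma^2$. Together with (B2), these bounds give, for large $K$,
$$\langle Z\rangle\ge c\sigma^2,\qquad\langle Z^ke^{Z/2}\rangle\le C_k\sigma^2\quad(k\ge1).\tag{C11}$$

### 4. One step along the chain

To a branch with $W<\infty$ assign the angle $\phi\in(0,\pi/2+\epsilon)$ defined by
$$\cot\phi=(1/W-\lambda)/\epsilon.$$
The branch is a minimal trap exactly when $\phi\ge\pi/2$. Otherwise $\tan\phi=\epsilon Y$. For $\phi\ge\arctan(\epsilon y_0)$, define
$$h_\pm=\sigma\exp(S/\epsilon\pm BG),\qquad G=\phi-\epsilon\sigma^{-5}.$$
For fixed $B$ and $K$, these functions increase with $\phi$ and are comparable to $\sigma e^{S/\epsilon}$.

Let $Qh(y)$ be the $\mu_y$-integral of $h$ at the angle of the parent, whose value is $W=y+X$. We show that, for $B$ large and then $K$ large,
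$$Qh_-\le(1-\delta^2\sigma^2)h_-,\qquad\text{and}\qquad Qh_+\ge h_+\ \text{ if }\beta=1.\tag{C12}$$

The step first replaces $s$ by $s_1=s+\epsilon X$ and then decreases $\cot\phi$ by $\epsilon/\beta^2$. By monotonicity, it suffices to compute with the decrement $\epsilon$. We take $K$ so large that $B^2\delta$ is small.

For the first move, note that $\epsilon X=\delta\sigma Z/c_1$ and $\sigma(s_1)\le\sigma(1+C\delta Z)$. As functions of $s$, all of $S$, $\ln\sigma$ and $G$ are increasing and concave. Moreover,
$$G'=\cos^2\!\phi+5\delta\sigma^{-1}\cos^3\!\phi,\qquad|G''|\le C(1+\delta\sigma^{-2}),\qquad|(\ln\sigma)''|\le C\sigma^{-2}.$$

For the second move, $d\ln h_\pm/d\phi=(\theta+J)/\epsilon\pm B+O(1/\sigma)$. By (B3), this move changes $\ln h_\pm$ by $J(s)\pm B\epsilon\sigma^2+O(\epsilon X)$. Here we used $X\ge1$ and the Lipschitz continuity of $J$ and $\sigma^2$ in $s$.

Taylor's formula and (B1) now give the total change of $\ln h_\pm$ as $\theta X+J+D$, where
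$$D=D_0\pm BD_1+O\big(\omega(Z+Z^5)\big),$$
$$D_0=\epsilon\Big(\tfrac12\theta'X^2+\frac{\sigma'}\sigma X\Big),\qquad D_1=\epsilon(XG'+\sigma^2).$$
We have $|D_0|\le C\delta(Z+Z^2)$ and $0\le D_1\le C\omega Z$. Concavity also gives the one-sided bound $D\le C(1+B)\delta Z\le Z/2$. Therefore
$$e^D=1+D_0\pm BD_1+O\big(\omega(Z+Z^{10})e^{Z/2}\big).$$

By (C10) and the cancellation in (B2),
$$\langle D_0\rangle=O(\epsilon/\sigma+\delta^3\sigma^2)=O(\omega\sigma^2).$$
Also $\langle D_1\rangle\ge c\omega\sigma^2$. For $s\le1$, this follows from $D_1\ge c\omega Z$ and (C11). For $s\ge1$, it follows from $D_1\ge\epsilon/2$.

The measure $\mu''$ is nonzero only when $s>1$. On it, the ratio of the values of $h_-$ is at most $Ce^{\theta X}$. By (C9), it contributes $O(\epsilon^2)=O(\omega\sigma^2)$ to $Qh_-/h_-$. For $h_+$ we discard it.

Since $e^J=1/m(\theta)$, averaging with (C10) and (C11) gives
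$$Qh_-/h_-\le1-(cB-C)\omega\sigma^2,\qquad Qh_+/h_+\ge1+(cB-C)\omega\sigma^2,$$
the second inequality being for $\beta=1$. Choosing $cB\ge C+1$ proves (C12). We now fix $B$ and $K$.

### 5. The flux of large branches

Introduce three finite measures on angles, all induced by $\mathsf P$:

- $\Lambda$, from branches with $y_0<Y<\infty$;
- $\Lambda^*$, from minimal traps;
- $\nu$, from branches with $Y>y_0$ all of whose children have $Y_i\le y_0$.

Decomposing at the first child of maximal value gives $\Lambda+\Lambda^*=\nu+\Lambda Q$. Thus, for bounded $h$,
$$\Lambda^*h+\Lambda(h-Qh)=\nu h.\tag{C13}$$
We claim that
$$\nu h_\pm\asymp\epsilon.\tag{C14}$$

For the upper bound, (B3) gives $h_\pm\le C\epsilon We^{\theta_*W}$. A branch counted by $\nu$ with $b$ children has $y_0-1<W\le2by_0$. Its largest child value is at least $(y_0-2)/b$. It also lies in $(y_0-2-\Sigma,y_0]$, where $\Sigma$ is the sum of the other child values.

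By (C4), integrating $e^{\theta_*Y}$ over this child gives at most $C(\Sigma+4)(b/\ell)^{3/2}$. Integrating over the others by (C5), we find
$$\nu h_\pm\le C\epsilon\sum_b\Pi_1(b)\,b^5t_1^b\le C\epsilon.$$

For the lower bound, fix $b\ge2$ with $\Pi_1(b)>0$. Take two children with branch sizes in $[0.6y_0,0.7y_0]$, and let the other children be leaves. By (C2), these branches are counted by $\nu$. By (B1), they have $h_\pm\ge c\epsilon\ell e^{\theta_*M}$. By (C1), the integral of $e^{\theta_*M}$ over them is at least $c/\ell$. This proves (C14).

Equations (C12)–(C14) give
$$\Lambda^*h_-+\Lambda(\delta^2\sigma^2h_-)\le C\epsilon.\tag{C15}$$
Now $\delta^2\sigma^2h_-\asymp\epsilon^2\sigma^{-7}e^{S_\beta(Y)}$, while $\sigma\asymp\epsilon\ell w(Y)$ and $\epsilon^6\ell^7\asymp\ell^{-1/2}$. So (C15) proves $(H_\beta)$ on $Y>y_0$. The range $\ell<Y\le y_0$ is covered by (C4). This completes the induction.

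### 6. Conclusion

Take $\beta=1$. On minimal traps $h_\pm\asymp e^{a/\epsilon}$. Equation (C15) gives $P_{\min}\le C\epsilon e^{-a/\epsilon}$. Equations (C12)–(C14) give $\Lambda^*h_+\ge\nu h_+\ge c\epsilon$, which is the matching lower bound. With (6), this proves (8).

For $y>y_0$, apply (C13) to $h=\min(h_-,h_-(y))$, where $h_-(y)$ is the value at the angle $\arctan(\epsilon y)$. The function $h-Qh$ is nonnegative, and it is at least $(1-p)h_-(y)$ on $Y\ge y$. Hence $\mathsf P(y\le Y<\infty)\le C\epsilon/h_-(y)$. Adding (8) gives (9) for $s>\epsilon y_0$. For smaller $s$, add the bound (C4); the case $s\le\epsilon$ is trivial.

Finally, (B4) gives $Y\theta(\epsilon Y)\le S_1(Y)-cw(Y)^5$. By $(H_1)$ and (C5), the left side of (10) is therefore at most $t_s+C\ell^{-1/2}<t_1$. ∎

## Appendix D: Estimates on the core

We prove Proposition 2. Here (G) holds and $\epsilon=\sqrt\lambda$. For $r\in[0,\infty]$, put
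$$T(r)=a-S(r),\qquad H(r)=e^{2T(r)/(3\epsilon)}.$$

### 1. Loads

Let $N$ be the number of finite branches of a node entered along a core edge. Given the degree of the vertex and the position of that edge, the other branches are independently finite with probability $t_c$. The block stops before the fifth infinite branch on either side. So $N$ is dominated by a sum of ten geometric variables.

Conditioning on the type of the node costs a constant factor. For both forks and interior nodes, we obtain $P(N=n)\le C(n+1)^9t_c^n$. Given $N$, the finite branches are independent with law $\mathsf P/t_c$.

We claim that the load satisfies
$$P(x\ge r)\le C\min\big(1,\epsilon/\sigma(r)\big)\,e^{-S(r)/\epsilon}.\tag{D1}$$
This is trivial for $r\le2\epsilon$, and traps contribute at most $C\epsilon e^{-a/\epsilon}$. Otherwise write $s_i=\epsilon Y_i$, $i\le n$. At the cost of a factor $n$, assume that $s_1$ is the largest. Then $x\ge r$ implies
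$$s_1\ge r_1:=\max\Big(r-\epsilon-\sum_{i\ge2}s_i,\ s_2,\dots,s_n\Big)\ge\frac r{2n}.$$
Concavity gives $\sigma(r_1)\ge\sigma(r)/2n$ and
$$S(r)\le S(r_1)+\theta_*\epsilon+\sum_{i\ge2}s_i\theta(s_i).$$
Apply (9) to $s_1$ and (10) to the other branches. The remaining sum $\sum_nn^{11}t_1^n$ converges, which proves (D1).

Now $e^{T(r)/\epsilon}=H(r)^2e^{-T(r)/(3\epsilon)}$, and the last factor is $O(\epsilon)$ for $r\le1$. Since $H$ is decreasing, (D1) implies
$$P(x\ge r+r')\le C\epsilon e^{-a/\epsilon}H(r)H(r')\qquad(r,r'\ge0).\tag{D2}$$
Subadditivity of $S$ similarly gives, for $z\ge0$,
$$P(x+z\ge r+r')\le Ce^{-T(z)/\epsilon}H(r)H(r').\tag{D3}$$

### 2. Passing a node

By (D1), the variables $e^{2S(x)/(3\epsilon)}$ are uniformly integrable as $\epsilon\to0$. Equation (B3) and subadditivity give, at any node,
$$H(\Psi(r))\le CH(r),\qquad EH\big(\Psi((r-x-z)^+)\big)\le Ce^{S(z)/\epsilon}H(r).\tag{D4}$$
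At an interior node we need the sharper bound
$$p\,EH\big(\Psi((r-x)^+)\big)\le p^{1/4}H(r),\tag{D5}$$
uniformly in $r\ge0$. To prove it, use (B3) and the monotonicity of $J$ to obtain
$$T\big(\Psi((r-x)^+)\big)-T(r)\le\epsilon J(r)+O(\epsilon^2)+\min\big(S(x),\,x\theta(r)+Cx^2\big).$$
As $\epsilon\to0$, the ratio $x/\epsilon$ tends to the total size $X_0$ of the node and its finite branches. The convergence is uniform where $X_0$ is bounded, and $pEe^{\zeta X_0}=m(\zeta)$. By uniform integrability and log-convexity of $m$, the left side of (D5) divided by $H(r)$ is at most
$$m(\theta)^{-2/3}m(2\theta/3)+o(1)\le p^{1/3}+o(1),\qquad\theta=\theta(r).$$
This proves (D5).

### 3. Two arms and a fork

Consider one application of (12) with independent, identically distributed terminal values $r'$, and put $\Gamma=EH(r')$. Suppose that $\sum_i\alpha_i-x_v<z$, where $z\ge0$. Then the two smallest arm values satisfy
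$$\alpha_1+\alpha_2-x_v-z<0.\tag{D6}$$

The fork and the interior nodes of these two arms form a path of $n=n_1+n_2+1$ nodes. Denote their loads by $x_1,\dots,x_n$, with $z$ added at the fork, and the terminal values by $r',r''$. Define
$$A_1=\Psi(r'),\quad A_{j+1}=\Psi((A_j-x_j)^+),\qquad A'_n=\Psi(r''),\quad A'_{j-1}=\Psi((A'_j-x_j)^+).$$

We claim that $x_j\ge A_j+A'_j$ for some $j$. Suppose not. Let $j$ be the first index with $A_j<x_j$, or $j=n$ if there is none. For $i>j$ we have $A_i=0$, and hence $x_i<A'_i$. So no truncation occurs on the way to $j$ from either end.

Eliminating towards $j$ in the form
$$\epsilon\Psi(r')\psi_1^2+\epsilon\Psi(r'')\psi_n^2+\sum_i(\psi_i-\psi_{i+1})^2-\epsilon\sum_ix_i\psi_i^2$$
therefore gives only positive pivots, the last being $\epsilon(A_j+A'_j-x_j)$. The form is positive definite. Eliminating towards the fork must then also give positive pivots, which contradicts (D6).

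Given the lengths, $A_j$, $A'_j$ and $x_j$ are independent. Each pair of lengths has probability at most $p^{n-1}$. Apply (D2) at node $j$, or (D3) if $j$ is the fork and $z>0$. Apply (D4) and (D5) at the other nodes. The probability of given lengths together with (D6) is then at most
$$Cnp^{n/4}\,\Gamma^2\times\begin{cases}\epsilon e^{-a/\epsilon},&z=0,\\ e^{-T(z)/\epsilon},&z>0.\end{cases}$$
There are at most six pairs of arms, and the lengths of the other arms are independent of the pair. Summing over lengths, we obtain
$$E\Big[1+\sum_in_i;\ e\text{ bad}\Big]\le C\Gamma^2\epsilon e^{-a/\epsilon},\qquad P\big(H(r_e)>h\big)\le C\Gamma^2h^{-3/2}\quad(h>1).\tag{D7}$$

### 4. A uniform bound on $\Gamma$

It remains to bound $\Gamma$ along the iteration of (12), which starts with $H(\infty)=1$. Suppose that the current iterate has $\Gamma\le\Gamma_0$.

Let $\Omega_t$ be the event that the following are all at most $t$: the lengths of the onward arms, the sizes $X_0$ at the fork and at the interior nodes, and the terminal quantities $T(r'_i)/\epsilon$. The probability of its complement tends to zero as $t\to\infty$, uniformly in $\epsilon$. By the tail bound in (D7), we can choose $t=t(\Gamma_0)$ so that the complement contributes at most $1$ to $EH(r_e)$.

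Put $\chi=\ln(1/p)$ and $R=1/(\epsilon r)$. Since $J$ increases to $\chi$, we have $T(r)\le\chi/r$, and $T(r)\sim\chi/r$ as $r\to\infty$. On $\Omega_t$, uniformly as $\epsilon\to0$,
$$T(r'_i)/\epsilon=\chi R'_i+o(1),\qquad\epsilon\alpha_i=\frac1{R'_i+n_i+1}+o(1),\qquad\epsilon x_v=o(1).$$
Keeping two arms and comparing the harmonic and arithmetic means gives
$$R_e\le\tfrac14\sum_{i=1}^2(R'_i+n_i+1)+o(1).$$
Hence, on $\Omega_t$ and for small $\epsilon$,
$$H(r_e)\le2\prod_{i=1}^2H(r'_i)^{1/4}p^{-(n_i+1)/6}.$$

By independence and Jensen's inequality, the next iterate has $\Gamma\le1+C_0\Gamma_0^{1/2}$, where $C_0$ depends only on $p$. Choose $\Gamma_0\ge1+C_0\Gamma_0^{1/2}$. For small $\epsilon$, every iterate then has $\Gamma\le\Gamma_0$, and so does the limit by Fatou's lemma. Proposition 2 now follows from (D7). ∎
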